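# Staleness Substitutes for Batch Size in Asynchronous Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Sharpness-Aware Minimization (`AsyncSAM`) computes its perturbation on a second, possibly much slower, device. That device can keep up by using a smaller batch $b'$ or by delivering a staler gradient. Existing analysis counts both as costs. In this study, we determine how they affect which minimum is found, and show that they act in opposite directions. For small perturbation radii, $b'$ much smaller than the update batch, and Gaussian gradient noise spread over many directions, we prove that `AsyncSAM` moves along a valley of minimizers until the largest Hessian eigenvalue reaches an explicit value $\lambda^*$, and does not go below it. The theorem holds for every staleness $\tau$, has dimension-free constants, and allows the leading eigenvalues to coincide. The value $\lambda^*$ strictly decreases with staleness. At small learning rates, one step of staleness is worth a fourfold perturbation batch, and the gain grows quadratically in $\tau$. The main tool is a proof that the normalized, delayed dynamics is globally stable all the way up to its linear stability threshold.

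**Keywords:** Sharpness-Aware Minimization, Asynchronous Model Perturbation, Implicit Bias

## 1 Introduction

Sharpness-Aware Minimization (SAM) seeks flat minima by evaluating each gradient at a perturbed model [1]. Computing the perturbation doubles the cost of a step. Jo, Lim, Yun and Lee [2] hide this cost with `AsyncSAM`, in which a second device computes the perturbation from an older model and an independent mini-batch.

When the second device is slow, either its batch size $b'$ must shrink or the staleness must grow. Jo et al. regard the two options as comparably harmful to convergence. They therefore keep the staleness at one step and shrink the batch. Convergence of the gradient norm, however, says nothing about flatness. We ask: **measured by the sharpness of the minimum that is found, how much perturbation batch does a step of staleness cost?**

In the regime we study, staleness is a gain. Let $\eta$ be the learning rate, $r$ the radius and $\sigma^2$ the variance of a sample gradient. Suppose each perturbation is used for a round of $m$ updates and is $\tau$ rounds old. Started near a sharp minimizer, `AsyncSAM` settles at a sharpness $\lambda^*$ that we compute exactly. For small learning rates,

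$$
\lambda^*\approx\left(\frac{2\sigma\,\sin\frac{\pi}{4\tau+2}}{m\,\eta\, r\sqrt{b'}}\right)^{1/2}. \tag{1}
$$

Two facts explain this. First, a noisy perturbation flattens the model only while the feedback loop between perturbation and update oscillates. Otherwise it is almost pure noise in flat directions. Delay makes the loop oscillate at lower curvature, so flattening continues for longer. Second, the oscillation dies as soon as the linearized loop is stable, however large it was before. The linear threshold is therefore the actual final sharpness. Table 1 places this result among earlier analyses.

**Table 1: A comparison with the closest analyses.**

| Work | Method | What is obtained |
|---|---|---|
| Jo et al. [2] | `AsyncSAM` | A bound on the average squared gradient norm |
| Wen et al. [4] | Synchronous SAM, full batch or one shared sample | The limiting flow along the minimizers |
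| Long and Bartlett [6] | Synchronous SAM | A one-step descent threshold on quadratics |
| Deng and Pang [7] | Synchronous mini-batch SAM | An upper bound on the sharpness of linearly stable minima |
| Giladi et al. [8] | Delayed SGD | A linear stability threshold |
| **This work** | **`AsyncSAM`, any staleness and reuse** | **Matching upper and lower bounds on the sharpness reached by the nonlinear iteration** |

We verify our assumptions for wide two-layer linear networks. We also obtain a rule for heterogeneous systems. Giving the slow device $m$ steps per perturbation lowers the final sharpness by a factor of about $m^{3/4}$ at the same update throughput.

## 2 Related Work

**Problem Statement** – We minimize a $C^4$ loss $L:\mathbb R^d\to[0,\infty)$ whose minimizers form a manifold. The sharpness at $w$ is $S(w)=\lambda_{\max}(\nabla^2L(w))$. We model a gradient on a batch of size $b$ as $\nabla L(w)$ plus independent $\mathcal N(0,\Sigma/b)$ noise, and write $\sigma^2=\operatorname{tr}\Sigma$.

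**Implicit Bias of SAM** – Full-batch SAM oscillates along the top Hessian eigenvector and drifts down the gradient of $S$ [3, 4]. With one shared sample it reduces the trace of the Hessian [4]. Our split into a fast motion across the valley and a slow motion along it follows these works. The idea that an oscillation lowers curvature until stability returns is the self-stabilization mechanism of Damian et al. [9] for gradient descent. Liao et al. [10] study a stochastic version. None of these works has a stale perturbation.

**Stability Thresholds** – Agarwala and Dauphin [5] and Long and Bartlett [6] derive an edge of stability for synchronous SAM and observe it in experiments. At $\tau=0$ and $m=1$, our $\lambda^*$ is the edge of [6] with the gradient norm replaced by $\sigma/\sqrt{b'}$. The stability region of a scalar linear delay recursion is classical [11, 12]. Giladi et al. [8] use it, including the factor $2\sin\frac{\pi}{4\tau+2}$, to show that delay restricts the minima available to SGD. A linear calculation does not show that an iteration reaches the threshold or that it stops there. We prove both for `AsyncSAM`.

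**Nonlinear Feedback with Delay** – We use the multiplier method of Zames and Falb [13], in the discrete form of Willems and Brockett [14]. The claim that linear stability at all admissible gains implies nonlinear stability is the Kalman conjecture. In discrete time it already fails in order two [15]. For continuous-time delay systems, Zhang et al. [16] obtain positive results from the off-axis circle criterion, which draws a line beside the Nyquist curve. The direct discrete analogue of that criterion is false [17]. We start from the same line and construct one discrete multiplier that serves all subcritical Hessian eigenvalues at once. Our escape argument adapts the two-run coupling of Jin et al. [18].

## 3 Method

We first describe the iteration, then define its critical sharpness, and finally state the convergence result. The Appendix contains the proofs.

### 3.1 Asynchronous Model Perturbation with Staleness and Reuse

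Fix integers $\tau\ge0$ and $m\ge1$. Round $n$ starts from $w_{n,0}=w_n$, ends at $w_{n+1}=w_{n,m}$, and computes

$$
u_n=\frac{\nabla L(w_{n-\tau})+\xi_n}{\|\nabla L(w_{n-\tau})+\xi_n\|},\qquad
w_{n,j+1}=w_{n,j}-\eta\big(\nabla L(w_{n,j}+ru_n)+\zeta_{n,j}\big) \tag{2}
$$

for $0\le j<m$. All $\xi_n\sim\mathcal N(0,\Sigma/b')$ and $\zeta_{n,j}\sim\mathcal N(0,\Sigma/b)$ are independent.

The case $m=1$ is the update rule of [2]. The case $\tau=1$ describes a single slow device that is given $m$ update steps for each perturbation. We write

$$
s=\sigma/\sqrt{b'},\qquad \rho=r/s,
$$

and assume $\rho>\eta$.

### 3.2 Critical Sharpness on Heterogeneous Systems

For $0<\lambda\le1/\eta$, let $\mu(\lambda)=1-(1-\eta\lambda)^m$. For $\mu\in(0,1]$, let $\omega_\tau(\mu)$ be the unique $\omega\in(0,\pi]$ with

$$
\tau\omega+\arg(e^{i\omega}-1+\mu)=\pi,
$$

and put $K_\tau(\mu)=|e^{i\omega_\tau(\mu)}-1+\mu|/\mu$. The **critical sharpness** $\lambda^*$ is defined by

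$$
\rho\lambda^*=K_\tau(\mu(\lambda^*)). \tag{3}
$$

**Proposition 1.** *Equation (3) has a unique solution in $(0,1/\eta)$. It strictly decreases in each of $\tau$, $m$ and $\rho$, and tends to $1/\rho$ as $\tau\to\infty$ or $m\to\infty$. We have $K_0(\mu)=(2-\mu)/\mu$ and $K_1(\mu)=1/\mu$. For fixed $\tau$ and $m$, the ratio of the two sides of (1) tends to one as $\eta/\rho\to0$.*

Let $T_f$ and $T_s$ be the per-sample times of the fast and slow devices. With $\tau=1$, the perturbation time is fully hidden when $b'=m(T_f/T_s)b$. The rule of [2] is the case $m=1$. For general $m$, equation (3) becomes

$$
r\sqrt{m\,(T_f/T_s)\,b}\;\lambda^*\big(1-(1-\eta\lambda^*)^m\big)=\sigma. \tag{4}
$$

### 3.3 Convergence Analysis

Let $\Gamma\subset\mathbb R^d$ be a closed set that is a $C^1$ submanifold, with $L=0$ on $\Gamma$. For $x\in\Gamma$, let $H(x)=\nabla^2L(x)$ and let $P(x)$ project orthogonally onto the tangent space. Fix a starting minimizer $\bar x\in\Gamma$, a $C^2$ function $\Psi\ge0$, and constants $c_0>0$ and $\gamma\in(0,\frac12]$. Put $\Gamma_0=\{x\in\Gamma:\Psi(x)\le\Psi(\bar x)+c_0\}$.

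**Assumption 1.** (Smooth Valley): Within distance $c_0$ of $\Gamma_0$, the operator norms of $\nabla^jL$ for $2\le j\le4$ and of $\nabla^j\Psi$ for $0\le j\le2$ are at most $1/c_0$. For $x\in\Gamma_0$, the kernel of $H(x)$ is the tangent space, its rank is at most $k$, and its nonzero eigenvalues lie in $[c_0,1/\eta]$.

**Assumption 2.** (Sharp Minima Can Be Flattened): If $x\in\Gamma_0$ and $S(x)\ge\lambda^*-c_0$, then

$$
\nabla^3L(x)\big[P(x)\nabla\Psi(x),v,v\big]\ge c_0\|v\|^2
$$

for every $v$ spanned by eigenvectors of $H(x)$ with eigenvalues at least $\lambda^*/3$.

**Assumption 3.** (Diffuse Noise and a Slow Device): $r^{1/\gamma}I\preceq\Sigma/\sigma^2\preceq(r^{3\gamma}/k)I$ with $k\geq1$, and $b'\le r^{2\gamma}b$.

Assumption 2 says that descending $\Psi$ along the valley lowers the large curvatures. The algorithm does not know $\Psi$. If only one eigenvalue reaches $\lambda^*/3$ and $\Psi=S$, the condition reads $\|P\nabla S\|^2\ge c_0$. For isotropic noise, the first part of Assumption 3 is the overparameterization condition $kr^{-3\gamma}\le d\le r^{-1/\gamma}$.

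Diffuse noise has a nearly constant norm and is nearly orthogonal to the gradient. Normalization therefore acts on the scaled gradient $z=\nabla L/s$ through the map

$$
\phi(z)=z/\sqrt{1+\|z\|^2}.
$$

The next lemma shows that the resulting loop cannot sustain an oscillation of any amplitude below $\lambda^*$.

**Lemma 2.** *Let $H$ be symmetric with spectrum in $[c_0,1/\eta]$, and put $Q=(I-\eta H)^m$ and $A=\rho H(I-Q)$. Suppose that $\|z_n\|\le C_0$ for $-\tau\le n\le T$ and*

$$
z_{n+1}=Qz_n-A\phi(z_{n-\tau})+e_n\qquad(0\le n<T). \tag{5}
$$

*(a) If $\|H\|\le\lambda^*-\epsilon$ with $\epsilon>0$, then $\sum_n\|z_n\|^2\le C(1+\sum_n\|e_n\|^2)$.*

*(b) In all cases, the same bound holds for $\sum_n\|Ez_n\|^2$, where $E$ projects onto the eigenvalues below $\lambda^*/3$.*

*The constant $C$ depends only on $\eta,\rho,\tau,m,c_0,C_0$ and, in (a), on $\epsilon$.*

We can now identify the sharpness that `AsyncSAM` selects.

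**Theorem 3.** *Fix $\eta,\rho,\tau,m,c_0,\gamma$ and $\epsilon>0$. There are $r_0,C>0$, depending only on these numbers, with the following property. Let $r\le r_0$, let Assumptions 1–3 hold, and let $\|w_n-\bar x\|\le r/c_0$ for $-\tau\le n\le0$. Put*

$$
\bar S=\min\{S(\bar x),\lambda^*\},\qquad N=\lceil r^{-2-\gamma/2}\rceil .
$$

*Then, with probability at least $1-Cr^\gamma$, the iteration (2) satisfies:*

*(a) $S(w_n)\ge\bar S-\epsilon$ for every $0\le n<N$;*

*(b) $S(w_n)\le\bar S+\epsilon$ for all but $Cr^{-2}\log^3(1/r)$ of these $n$;*

*(c) $\frac1N\sum_{n=0}^{N-1}L(w_n)\le Cr^{2+\gamma/2}$.*

**Remark 1** (Sharpness guarantee). The exceptions in (b) are a vanishing fraction of the run. If $S(\bar x)>\lambda^*$, the sharpness of a uniformly chosen iterate therefore converges in probability to $\lambda^*$ as $r\to0$. This holds even when the valley contains much flatter minima. By (c), the average loss is $o(r^2)$ for every fixed staleness.

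**Remark 2** (Exchange rate between staleness and batch size). Take $m=1$ and $\eta/\rho$ small. By (1), staleness $\tau$ with batch $b'$ reaches the same sharpness as a fresh, independent perturbation with batch

$$
b'\Big/\sin^2\frac{\pi}{4\tau+2}.
$$

This is $4b'$ at $\tau=1$, about $10.5\,b'$ at $\tau=2$, and about $16\tau^2b'/\pi^2$ for large $\tau$. At a fixed learning rate the gain saturates, because $\lambda^*>\sigma/(r\sqrt{b'})$.

**Remark 3** (Use of a slow device). Among the schedules in (4), the choice $m=1$ has the largest $\lambda^*$. Increasing $m$ enlarges both the batch and the delay. At small learning rates $\lambda^*\propto m^{-3/4}$, of which $m^{-1/4}$ comes from the batch and $m^{-1/2}$ from the delay and reuse.

## 4 Performance Evaluation

Our evaluation is analytical. We check the assumptions on a standard model and then solve (3) for several schedules.

### 4.1 Wide Two-Layer Linear Networks

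Let $L(U,V)=\frac12\|UV^\top-Y\|_F^2$, where $Y\in\mathbb R^{d_0\times d_0}$ is invertible and $U,V\in\mathbb R^{d_0\times W}$. The sharpness at a minimizer is $\|U\|^2+\|V\|^2$, and its smallest value is $2\|Y\|$. Let $B=U^\top U-V^\top V$ be the usual layer imbalance [19].

**Proposition 4.** *Suppose that $\lambda^*>6\|Y\|$ and that the starting minimizer satisfies $\|B\|_F+\|Y\|\le1/(3\eta)$. Then Assumptions 1 and 2 hold with $\Psi=\frac14\|B\|_F^2$, $k=d_0^2$, and a constant $c_0$ independent of the width $W$.*

Theorem 3 thus applies with isotropic noise at the polynomially large widths allowed by Assumption 3. A sharp network is flattened to $\lambda^*$ and no further.

### 4.2 Impact of Staleness and Perturbation Batch Size

Table 2 takes $\eta=0.01$ and a reference batch $b_0'$ for which $\rho=1$. Each entry is the final sharpness on any loss that meets the assumptions for that row and starts above that value. The last three rows and the row of [2] run on the same two devices at the same update throughput.

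**Table 2: The critical sharpness under different schedules.**

| Schedule | $\tau$ | $m$ | $b'/b_0'$ | $\lambda^*$ |
|---|---|---|---|---|
| Fresh perturbation | 0 | 1 | 1 | 13.7 |
| Fresh, larger batch | 0 | 1 | 4 | 9.8 |
| `AsyncSAM` as in [2] | 1 | 1 | 1 | 10.0 |
| Two-step staleness | 2 | 1 | 1 | 8.0 |
| Longer rounds | 1 | 2 | 2 | 6.0 |
| Longer rounds | 1 | 4 | 4 | 3.6 |
| Longer rounds | 1 | 16 | 16 | 1.3 |

## 5 Conclusion

Under diffuse gradient noise, `AsyncSAM` flattens a model exactly to the stability threshold of its perturbation loop. A smaller perturbation batch raises this threshold, and a staler perturbation lowers it. When flatness is the goal, a slow device is better used by giving it more time than by giving it fewer samples.

**Limitations and Future Work** – The theorem is asymptotic. It takes $r$ small with $r\sqrt{b'}/\sigma$ fixed, and it requires $b'\ll b$, whereas the experiments of [2] have $b/b'\le8$. It assumes additive Gaussian noise, no momentum, and curvature at most $1/\eta$. Noise concentrated in the sharp directions would add a drift that we do not treat. We make no claim about test accuracy or about which schedule reaches its threshold first. Testing (4) on deep networks is a natural next step.

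## A Appendix

The proofs are arranged in four parts.

- Section A.1 proves Proposition 1.
- Section A.2 proves Lemma 2.
- Section A.3 proves Theorem 3.
- Section A.4 proves Proposition 4.

We write $q=1-\mu$. In Sections A.2 and A.3, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the parameters listed in Lemma 2 and Theorem 3.

### A.1 The Critical Sharpness

**Proof of Proposition 1.** The derivative of $\arg(e^{i\omega}-q)$ in $\omega$ is $\operatorname{Re}(1-qe^{-i\omega})^{-1}>0$. So this argument increases from $0$ to $\pi$, and $\omega_\tau$ is well defined. The argument is at least $\omega$, so $\omega_\tau\le\pi/(\tau+1)$.

Write $\omega=\omega_\tau(\mu)$, $R=|e^{i\omega}-q|=\mu K_\tau(\mu)$ and $\vartheta=(\tau+\frac12)\omega$. By definition, $e^{i\omega}-q=-Re^{-i\tau\omega}$. We take the imaginary part of this identity, and both parts of its product with $e^{-i\omega/2}$:

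$$
\sin\omega=R\sin\tau\omega,\qquad \mu\cos\tfrac\omega2=-R\cos\vartheta,\qquad(2-\mu)\sin\tfrac\omega2=R\sin\vartheta. \tag{6}
$$

In particular $\vartheta\in[\pi/2,\pi)$. For $\tau=0$ we have $\omega=\pi$ and $R=2-\mu$. For $\tau=1$ the first identity gives $R=1$.

For $\tau\ge1$, the frequency $\omega_\tau$ strictly increases with $\mu$, because the argument decreases with $\mu$. Hence $1/K_\tau=-\cos\vartheta/\cos(\omega/2)$ strictly increases with $\mu$. The same is true of $1/K_0$. So $\rho\lambda-K_\tau(\mu(\lambda))$ strictly increases in $\lambda$. It is negative for $\lambda\le1/\rho$, since $K_\tau>1$ when $\mu<1$. It equals $\rho/\eta-1>0$ at $\lambda=1/\eta$. This gives existence, uniqueness and $\lambda^*>1/\rho$. Monotonicity in $\rho$ and $m$ follows as well.

For $\mu<1$, both $\omega_\tau$ and $R$ strictly decrease in $\tau$, and so does $\lambda^*$. The two limits follow from $\mu(\lambda^*)\ge\mu(1/\rho)$ and $K_\tau\le\min\{1+\omega_\tau/\mu,\,(2-\mu)/\mu\}$.

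Finally, $\eta\rho\lambda^{*2}\le\rho\lambda^*\mu=R\le2$. So $\eta\lambda^*\to0$ as $\eta/\rho\to0$, and $\mu\sim m\eta\lambda^*$. Since $\omega\ge\pi/(2\tau+1)$, (6) gives $\vartheta\to\pi/2$ and $R\to2\sin\frac\pi{4\tau+2}$. This is (1). ∎

### A.2 Global Stability Below the Threshold

For an eigenvalue $\lambda$, the linear part of (5) has the transfer function

$$
G_\lambda(\omega)=-\frac{\rho\lambda\mu\,e^{-i\tau\omega}}{e^{i\omega}-q},\qquad\mu=\mu(\lambda).
$$

We write $\mu_*,\omega_*,R_*,\vartheta_*$ for the quantities of Section A.1 at $\lambda^*$. Thus $R_*=\rho\lambda^*\mu_*$.

**Lemma 5.** *(a) There is a function $\Pi(\omega)=\pi_0-\sum_{j\ge1}\pi_je^{-ij\omega}$, with $\pi_j\ge0$ and $\sum_{j\ge1}\pi_j\le\pi_0$, such that $\operatorname{Re}[\Pi(1-G_\lambda)]\ge c$ for all $\omega$ and all $\lambda\in[c_0,\lambda^*-\epsilon]$.*

*(b) For $0<\lambda\le\lambda^*/3$ and all $\omega$, we have $\operatorname{Re}(1-G_\lambda)\ge1/6$.*

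**Proof.** By conjugation it suffices to treat $\omega\in[0,\pi]$.

We begin with (b). We have

$$
-\operatorname{Re}\frac1{e^{i\omega}-q}\le\frac1{2-\mu},\qquad |e^{i\omega}-q|\ge\max\{\mu,(2-\mu)\sin\tfrac\omega2\},\qquad|1-e^{-i\tau\omega}|\le2\tau\sin\tfrac\omega2 .
$$

Together these give

$$
\operatorname{Re}G_\lambda\le\rho\lambda\min\Big\{1,\frac{(2\tau+1)\mu}{2-\mu}\Big\}. \tag{7}
$$

For $\lambda\le\lambda^*/3$ we have $\mu\le\mu_*$. By (6), the right side of (7) is then at most $\frac13\min\{1/|\cos\vartheta_*|,\ \vartheta_*/\sin\vartheta_*\}$. If $\vartheta_*\ge2\pi/3$, the first entry is at most $2$. Otherwise the second is at most $4\pi/(3\sqrt3)<5/2$. This proves (b).

For $\tau=0$, (7) gives $\operatorname{Re}G_\lambda\le\lambda/\lambda^*$, so (a) holds with $\Pi=1$. From now on let $\tau\ge1$. For $0<\mu\le\mu_*$ define

$$
g_\mu(\omega)=-R_*\Big(\frac\mu{\mu_*}\Big)^2\frac{e^{-i\tau\omega}}{e^{i\omega}-q}.
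$$

For general $\omega$, write $1-qe^{-i\omega}=Re^{i\chi}$, where $\chi=\chi_q(\omega)\in[0,\frac{\pi-\omega}2]$. Then

$$
g_\mu=|g_\mu|e^{-i\theta},\qquad\theta=(\tau+1)\omega+\chi-\pi,\qquad\partial_\omega\log g_\mu=-i\big(\tau+e^{-i\chi}/R\big). \tag{8}
$$

*Step 1: the critical curve lies on one side of its tangent at $1$.* Take $\mu=\mu_*$ and $g=g_{\mu_*}$, so that $g(\omega_*)=1$. Let $\beta=-\arg(\tau+e^{-i\chi}/R)\in[0,\pi/2)$. Then

$$
\tan\beta=\frac{\sin\chi}{\tau R+\cos\chi},\qquad\beta=\chi_q-\chi_{\tilde q},\qquad\tilde q=\frac{\tau q}{\tau+1}.
$$

Let $\beta_*$ and $\chi_*$ be the values at $\omega_*$. The first identity in (6), with $\sin\tau\omega_*\le\tau\sin\omega_*$, gives $\tau R_*\ge1$. Hence

$$
0<\beta_*\le\frac{\chi_*}2\le\frac{\pi-\omega_*}4,\qquad R_*\tan\beta_*\le R_*\sin\chi_*=q\sin\omega_*. \tag{9}
$$

We claim that $F=\operatorname{Re}(e^{i\beta_*}g)$ is at most $\cos\beta_*$. By (8), $F'$ has the sign of $-\sin\Theta$, where $\Theta=\theta+\beta-\beta_*$. The derivative $\chi_q'=\operatorname{Re}(1-qe^{-i\omega})^{-1}-1$ lies in $(-\frac12,\frac q{1-q}]$. Therefore

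$$
\Theta'=\tau+1+2\chi_q'-\chi_{\tilde q}'>\tau+1-1-\tau=0 .
$$

Also $\Theta(0)=-\pi-\beta_*$, $\Theta(\omega_*)=0$ and $F(0)<0$. So $F$ first decreases, then increases to $F(\omega_*)=\cos\beta_*$, and then decreases for as long as $\Theta\le\pi$.

It remains to consider a point with $\Theta>\pi$ and $F>0$. There $\theta-\beta_*>\pi/2$ and $\cos(\theta-\beta_*)>0$, so $\theta>3\pi/2$. This forces $(\tau+1)\omega>2\pi$, and hence $\omega\ge2\omega_*$. Using $\omega_*\le\pi/2$ and (9),

$$
R^2-R_*^2\ge2q(\cos\omega_*-\cos2\omega_*)\ge2q\sin^2\omega_*\ge R_*^2\tan^2\beta_* .
$$

Thus $F\le R_*/R\le\cos\beta_*$, which proves the claim.

*Step 2: replacing the constant angle by an admissible phase.* Put

$$
\alpha=\frac{2\beta_*}{\pi-\omega_*}\in(0,\tfrac12],\qquad\psi(\omega)=\frac{\alpha(\pi-\omega)}2\in[0,\tfrac\pi4].
$$

Step 1 says that $\operatorname{Re}[e^{i\beta_*}(1-g)]\ge0$.

For $\omega\le\omega_*$ we have $\theta\in[-\pi,0]$, so $\operatorname{Re}[i(1-g)]=\operatorname{Im}g\ge0$. In this range $e^{i\psi}$ is a nonnegative combination of $e^{i\beta_*}$ and $i$.

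For $\omega\ge\omega_*$ we have $|g|\le1$, so $\operatorname{Re}(1-g)\ge0$. In this range $e^{i\psi}$ is a nonnegative combination of $e^{i\beta_*}$ and $1$.

In both cases $\operatorname{Re}[e^{i\psi}(1-g)]\ge0$.

*Step 3: the same phase serves all smaller eigenvalues.* Let $J(\mu,\omega)=\operatorname{Re}(e^{i\psi}g_\mu)/\cos\psi$. Step 2 gives $J(\mu_*,\cdot)\le1$. We claim that $J<1$ for $\mu<\mu_*$.

Suppose not. Since $|g_\mu|=O(\mu)$, the function $J$ then attains its maximum over $(0,\mu_*]\times[0,\pi]$ at a point with $\mu<\mu_*$ and $J\ge1$. This point is interior, because $J(\mu,0)<0$ and $J(\mu,\pi)<R_*/(2-\mu_*)\le1$.

Put $\Delta=\theta-\psi$, so that $\cos\Delta>0$. By (8), the equation $\partial_\omega\log J=0$ gives

$$
|\tan\Delta|=\frac{R^{-1}\sin\chi+\frac\alpha2\tan\psi}{\tau+R^{-1}\cos\chi+\frac\alpha2}\le\max\{\tan\chi,1\}.
$$

Now $\cos\chi=(1-q\cos\omega)/R\ge\mu/R$ and $\mu/R\le1$. So $\cos\Delta\ge\mu/(\sqrt2R)$. Since $\partial_\mu\log g_\mu=2/\mu-(e^{i\omega}-q)^{-1}$, we get

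$$
\cos\psi\;\partial_\mu J\ge|g_\mu|\Big(\frac{2\cos\Delta}\mu-\frac1R\Big)>0 .
$$

This contradicts maximality.

*Step 4: the multiplier.* For $\lambda<\lambda^*$ we have $G_\lambda=t\,g_{\mu(\lambda)}$ with $t=\frac{\lambda/\mu(\lambda)}{\lambda^*/\mu_*}$. Concavity of $\mu(\cdot)$ gives $t\le1$, so $\operatorname{Re}[e^{i\psi}(1-G_\lambda)]>0$.

The function $\Pi_0=(1-e^{-i\omega})^\alpha$ has argument $\psi$, and its binomial series has the required form. Thus $\operatorname{Re}[\Pi_0(1-G_\lambda)]$ is positive except at $\omega=0$, where it vanishes. Near $\omega=0$ we have $\operatorname{Re}(1-G_\lambda)\ge1$, uniformly in $\lambda\in[c_0,\lambda^*-\epsilon]$. By compactness, $\Pi=\Pi_0+c'$ satisfies (a) for a small $c'>0$. ∎

**Proof of Lemma 2.** Extend $z_n$ by zero to all of $\mathbb Z$, and extend $e_n$ so that (5) holds everywhere. This adds at most $2(\tau+1)$ bounded terms to $e$. Put $\phi_n=\phi(z_n)$ and $v_n=z_n-\phi_n$.

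The function $\Phi(u)=1-\sqrt{1-\|u\|^2}-\|u\|^2/2$ is a power series in $\|u\|^2$ with nonnegative coefficients. It is therefore convex on the unit ball, and $v_n=\nabla\Phi(\phi_n)$. For every $j\in\mathbb Z$,

$$
\sum_n\langle v_n,\phi_n-\phi_{n+j}\rangle\ge\sum_n\big(\Phi(\phi_n)-\Phi(\phi_{n+j})\big)=0 .
$$

Also $\langle v_n,\phi_n\rangle\ge0$. By Parseval's identity, $\operatorname{Re}\int_{-\pi}^{\pi}\Pi\,\hat\phi^*\hat v\,d\omega\ge0$.

The Fourier transform of (5) is $\hat v=(G-I)\hat\phi+(e^{i\omega}-Q)^{-1}\hat e$, where $G$ acts as $G_\lambda$ on each eigenspace of $H$. The resolvent has norm at most $1/(\eta c_0)$. Lemma 5(a) now gives

$$
c\|\phi\|_{\ell^2}^2\le C\|\phi\|_{\ell^2}\|e\|_{\ell^2}.
$$

Since $\|z_n\|\le\sqrt{1+C_0^2}\,\|\phi_n\|$, part (a) follows.

For (b), note that $v_n$ is a bounded nonnegative multiple of $\phi_n$, so $\langle Ev_n,E\phi_n\rangle\ge0$. Repeat the argument on the range of $E$, with $\Pi=1$ and Lemma 5(b). ∎

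### A.3 Theoretical Analysis of the Full Iteration

Put $\delta=r^\gamma$ and let $r$ be small. Let $x_n$ be a measurably chosen nearest point of $\Gamma$ to $w_n$. Write $H_n$ and $P_n$ for the Hessian and the tangent projection at $x_n$, and define $Q_n$ and $A_n$ from $H_n$ as in Lemma 2. Set

$$
y_n=w_n-x_n,\qquad z_n=\frac{\nabla L(w_n)}s,\qquad p_n=\frac{y_n}r+\phi(z_{n-\tau}),\qquad p_{n,j}=(I-\eta H_n)^jp_n .
$$

Note that $P_ny_n=0$. Let $\mathcal F_n$ be generated by the noise of the rounds before $n$.

Call round $n$ *good* if

$$
\big|\|\xi_n\|-s\big|\le\delta s,\qquad\|(I-P_n)\xi_n\|\le\delta s,\qquad\max_j\|\zeta_{n,j}\|\le2\delta s .
$$

Let $\nu$ be the first $n\ge0$ such that $n=N$, or round $n$ is not good, or $\Psi(x_n)>\Psi(\bar x)+c_0/2$. The event $\{n\le\nu\}$ belongs to $\mathcal F_n$.

Suppose $x_n\in\Gamma_0$. By Assumption 3, the norms of $\xi_n$ and $(I-P_n)\xi_n$ are $\delta^{3/2}s$-Lipschitz functions of a standard Gaussian vector. Their second moments are $s^2$ and at most $\delta^3s^2$. Each $\zeta_{n,j}$ is distributed as $\sqrt{b'/b}\,\xi_n$, and $\sqrt{b'/b}\le\delta$. By Gaussian concentration, the round is good with conditional probability at least $1-Ce^{-c/\delta}$.

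We also need three geometric facts. For nearby $x,x'\in\Gamma_0$,

$$
\|P(x)-P(x')\|\le C\|x-x'\|,\qquad\|(I-P(x))(x'-x)\|\le C\|x-x'\|^2. \tag{10}
$$

The first follows from $P(x)(I-P(x'))=P(x)(H(x')-H(x))H(x')^+$ and the same identity with $x$ and $x'$ exchanged. The second follows by expanding $\nabla L(x')=0$ around $x$. For vectors $v,v'$ tangent at $x$, the first bound gives $\langle v,H(x')v'\rangle=O(\|x-x'\|^2)$. Hence, in the relative interior of $\Gamma_0$, the form $\nabla^3L(x)$ vanishes on triples of tangent vectors.

**Lemma 6.** *For $-\tau\le n\le\nu$, we have $x_n\in\Gamma_0$, $\|z_n\|\le C$ and $\|y_n\|\le Cr\|z_n\|$. For $0\le n<\nu$, we have $\|x_{n+1}-x_n\|\le C\delta r$ and*

$$
z_{n+1}=Q_nz_n-A_n\phi(z_{n-\tau})+O(\delta)=z_n-A_np_n+O(\delta), \tag{11}
$$

$$
x_{n+1}-x_n=-\frac{\eta r^2}2\sum_{j<m}P_n\nabla^3L(x_n)[p_{n,j},p_{n,j}]+M_n+O(\delta r^2). \tag{12}
$$

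*Here $M_n$ is a martingale difference sequence with $\mathbb E[\|M_n\|^2\mid\mathcal F_n]\le C\delta^2r^2$. Moreover, for $\tau\le n<\nu$,*

$$
\|z_n\|\le C\sum_{i=0}^\tau\|p_{n-i}\|+C\delta. \tag{13}
$$

**Proof.** Suppose inductively that $\|y_n\|\le C_1r$, where $C_1=\max\{1/c_0,2/(\eta c_0)\}$, and let $n<\nu$. The points $\hat w_{n,j}=w_{n,j}+ru_n$ follow noisy gradient descent. Taylor expansion at $x_n$ gives

$$
\begin{aligned}
\hat w_{n,j}-x_n&=(I-\eta H_n)^j(y_n+ru_n)+O(\delta r),\\
w_{n+1}-x_n&=Q_ny_n-r(I-Q_n)u_n+O(\delta r).
\end{aligned} \tag{14}
$$

Hence $\|y_{n+1}\|\le\|w_{n+1}-x_n\|\le(1-\eta c_0)\|y_n\|+2r\le C_1r$. It follows that $\|x_{n+1}-x_n\|\le Cr$ and $x_{n+1}\in\Gamma_0$. The expansion $sz_n=H_ny_n+O(\|y_n\|^2)$ gives the two stated bounds on $z_n$ and $y_n$. It also gives $\langle z_n,y_n\rangle\ge0$.

Next, $\|P_nz_{n-\tau}\|=O(r)$. In a good round we therefore have $\langle z_{n-\tau},\xi_n/s\rangle=O(\delta)$, and

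$$
u_n=\phi(z_{n-\tau})+t_n+O(\delta),\qquad t_n=\frac{P_n\xi_n}{s\sqrt{1+\|z_{n-\tau}\|^2}} .
$$

Multiply the second line of (14) by $H_n/s$ and use $H_nt_n=0$. This gives (11). The first line of (14) becomes $\hat w_{n,j}-x_n=r(p_{n,j}+t_n+O(\delta))$.

We have $P_ny_{n+1}=(P_n-P_{n+1})y_{n+1}$. So (10) gives

$$
x_{n+1}-x_n=P_n(w_{n+1}-w_n)+O(r\|x_{n+1}-x_n\|).
$$

Since $P_nH_n=0$,

$$
P_n(w_{n+1}-w_n)=-\frac\eta2\sum_{j<m}P_n\nabla^3L(x_n)[\hat w_{n,j}-x_n,\hat w_{n,j}-x_n]-\eta\sum_{j<m}P_n\zeta_{n,j}+O(r^3).
$$

Thus $\|x_{n+1}-x_n\|\le C\delta r$. As $P_n\nabla^3L(x_n)[t_n,t_n]=0$, we obtain (12) with

$$
M_n=-\eta\,\mathbf 1_{n\le\nu}\sum_{j<m}P_n\big(\zeta_{n,j}+r^2\nabla^3L(x_n)[p_{n,j},t_n]\big).
$$

Given $\mathcal F_n$, this is linear in the centered noise of round $n$, and it has the stated second moment.

Finally, $\phi$ is $1$-Lipschitz and $\langle z_n,\phi(z_n)\rangle\ge c\|z_n\|^2$. Hence

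$$
\langle z_n,p_n\rangle\ge c\|z_n\|^2-\|z_n\|\,\|z_n-z_{n-\tau}\| .
$$

Bounding $z_n-z_{n-\tau}$ by the second form of (11) gives (13). ∎

Let $\mathcal M$ be the event that all partial sums of $M_n$ and of $\langle\nabla\Psi(x_n),M_n\rangle$, up to time $N$, have norm at most $\delta^{1/4}$. The total variances are at most $CN\delta^2r^2\le C\delta^{3/2}$. By Doob's inequality, $\Pr(\mathcal M)\ge1-C\delta$.

**Lemma 7.** *On $\mathcal M$, the following hold.*

*(a) For $0\le n\le\nu$, we have $\Psi(x_n)+cr^2\sum_{i=0}^{n-1}\|z_i\|^2\le\Psi(\bar x)+C\delta^{1/4}$.*

*(b) If $0\le n_1\le n_2\le\nu$ and $S(x_n)\le\lambda^*-\epsilon/4$ for $n_1\le n<n_2$, then $\|x_{n_2}-x_{n_1}\|\le C\delta^{1/4}$.*

**Proof.** Consider a block $\mathcal I$ of at most $1/r$ consecutive rounds before $\nu$. Let $x,H,P$ be the values of $x_n,H_n,P_n$ at its first round. Throughout the block, $x_n-x$, $H_n-H$ and $Pz_n$ are $O(\delta)$. By (11), the sequence $(I-P)z_n$ satisfies (5) on the range of $H$, with errors $O(\delta)$.

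Let $E$ project onto all eigenvalues of $H$ below $\lambda^*/3$, including zero. Since $y_n/r=H^+z_n/\rho+O(\delta)$, we have

$$
\|Ep_{n,j}\|\le C(\|Ez_n\|+\|Ez_{n-\tau}\|+\delta),
$$

and the same holds without $E$. Note that $1+\delta^2/r\le2\delta/r$. Lemma 2(b) gives

$$
\sum_{n\in\mathcal I}\sum_{j<m}\|Ep_{n,j}\|^2\le C\delta/r. \tag{15}
$$

If $S(x)\le\lambda^*-\min\{c_0,\epsilon/4\}$, then Lemma 2(a) gives

$$
\sum_{n\in\mathcal I}\Big(\|z_n\|^2+\sum_{j<m}\|p_{n,j}\|^2\Big)\le C\delta/r. \tag{16}
$$

We claim that every block satisfies

$$
\sum_{n\in\mathcal I}\sum_{j<m}\nabla^3L(x_n)[P_n\nabla\Psi(x_n),p_{n,j},p_{n,j}]\ge c\sum_{n\in\mathcal I}\|z_n\|^2-C\delta/r. \tag{17}
$$

If $S(x)<\lambda^*-c_0$, this follows from (16). Otherwise, Assumption 2 and Young's inequality give

$$
\nabla^3L(x)[P\nabla\Psi(x),v,v]\ge\tfrac{c_0}2\|v\|^2-C\|Ev\|^2\qquad\text{for all }v.
$$

Replacing $x$ by $x_n$ costs $O(\delta)$ per term. Now use (15), keep the terms with $j=0$, and apply (13). The first $\tau$ rounds of the block cost $O(1)$. This proves (17).

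Any interval of rounds before $\nu$ splits into at most $CNr$ blocks. The block errors, multiplied by $r^2$, add up to at most $CNr^2\delta\le C\delta^{1/2}$. The remainders in (12) have the same total bound. Summing (12) with (16) proves (b). For (a), use

$$
\Psi(x_{n+1})-\Psi(x_n)=\langle\nabla\Psi(x_n),x_{n+1}-x_n\rangle+O(\delta^2r^2)
$$

and sum (12) with (17). ∎

The last lemma shows that the iteration cannot stay quiet above the threshold.

**Lemma 8.** *There are constants $c_1,C_2>0$ such that the following holds with $\ell=\lceil C_2\log(1/r)\rceil$ and $\kappa=c_1/\ell$. For each $n_0\ge0$, the event*

$$
\mathcal E_{n_0}=\big\{n_0+\ell\le\nu,\quad S(x_{n_0})\ge\lambda^*+\epsilon/4,\quad\|z_n\|\le\kappa\ \text{ for }n_0-\tau\le n<n_0+\ell\big\}
$$

*has probability at most $r^4$.*

**Proof.** Condition on $\mathcal F_{n_0}$. We may assume that $n_0\le\nu$ and $S(x_{n_0})\ge\lambda^*+\epsilon/4$. Relabel time so that $n_0=0$, and write $H,Q,A$ for the matrices at that time.

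*Step 1: the linear recursion is unstable.* For an eigenvalue $\lambda$ of $H$, let $a=\rho\lambda\mu$ and $\mathcal P(X)=X^\tau(X-q)+a$. At a root with $|X|\ge1$,

$$
|\mathcal P'(X)/X^\tau|=|\tau+1-\tau q/X|\ge1,
$$

so such a root is simple. Now fix $q<1$ and let $a$ vary. Such a root satisfies

$$
\frac{d\log X}{d\log a}=\Big(\tau+\frac X{X-q}\Big)^{-1}.
$$

The right side has positive real part, so the root moves outward as $a$ increases. At $a=\mu K_\tau(\mu)$, the point $e^{i\omega_\tau(\mu)}$ is a root. For $\lambda>\lambda^*$ the actual value of $a$ is larger, so some root lies outside the unit circle.

Let $\Lambda$ be the largest modulus of a root over all eigenvalues of $H$. By compactness of $[\lambda^*+\epsilon/4,1/\eta]$, we have $\Lambda\ge1+c$.

Define $\mathcal G_0=I$, $\mathcal G_j=0$ for $j<0$, and $\mathcal G_{j+1}=Q\mathcal G_j-A\mathcal G_{j-\tau}$ for $j\ge0$. On each eigenspace, $\mathcal G_j=\frac1{2\pi i}\oint X^{j+\tau}\mathcal P(X)^{-1}dX$ over a large circle. Shrink the circle to a radius in $[1,1+c]$ that differs by at least $c/(2\tau+4)$ from the modulus of every root. Each residue crossed has modulus at most $\Lambda^j$. Hence $\|\mathcal G_j\|\le C\Lambda^j$.

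Fix an eigenvalue with a root $X$ of modulus $\Lambda$. Let $v$ be a unit eigenvector for it, and let $\mu$ and $a$ be its coefficients. This eigenvalue is nonzero, so $\mu\ge\eta c_0$.

*Step 2: two quiet runs are very close.* Take two noise sequences in $\mathcal E_0$ that differ only by $\xi_0-\xi_0'=hsv$ for some $h\in\mathbb R$. Round $0$ is good in both, so $|h|\le2\delta$. Let $D_n=(w_n-w_n')/r$, which vanishes for $n\le0$. For $\ell$ rounds, all evaluation points of both runs stay within $O(r\ell)$ of $x_0$. The Hessian there is $H+O(r\ell)$. Note that $r\ell$ and $\delta$ are $o(\kappa)$.

Put $g_n=z_{n-\tau}+\xi_n/s$. Then

$$
g_n-g_n'=\rho(H+O(\kappa))D_{n-\tau}+hv\mathbf 1_{n=0}.
$$

This difference has norm $O(\kappa)$, because both runs lie in $\mathcal E_0$. So every $g$ on the segment from $g_n$ to $g_n'$ has $\|g\|=1+O(\kappa)$ and $\|Hg\|=O(\kappa)$. The differential of $g/\|g\|$ is $(I-gg^\top/\|g\|^2)/\|g\|$. Therefore

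$$
\|u_n-u_n'\|\le2\|g_n-g_n'\|,\qquad H(u_n-u_n')=H(g_n-g_n')+O(\kappa\|g_n-g_n'\|).
$$

The descent noise cancels in the difference of the runs, so

$$
D_{n+1}=(Q+O(\kappa))(D_n+u_n-u_n')-(u_n-u_n').
$$

Since $I-Q$ is a bounded matrix times $H$, we obtain

$$
D_{n+1}=QD_n-AD_{n-\tau}-\mu hv\mathbf 1_{n=0}+e_n,\qquad\|e_n\|\le C\kappa\big(\|D_n\|+\|D_{n-\tau}\|+|h|\mathbf 1_{n=0}\big).
$$

Let $\bar D=\max_{0\le n\le\ell}\Lambda^{-n}\|D_n\|$. Variation of constants gives $\bar D\le C|h|+C\kappa\ell\bar D$. As $\kappa\ell=c_1$, a small $c_1$ yields $\bar D\le C|h|$.

For a lower bound, put

$$
\Xi_n=v^\top D_n-a\sum_{i=1}^\tau X^{i-\tau-1}v^\top D_{n-i}.
$$

Using $q-aX^{-\tau}=X$, we find $\Xi_{n+1}=X\Xi_n-\mu h\mathbf 1_{n=0}+v^\top e_n$. Thus, for small $c_1$,

$$
|\Xi_\ell|\ge\Lambda^{\ell-1}|h|(\mu-Cc_1)\ge c\Lambda^\ell|h| .
$$

On the other hand $|\Xi_\ell|\le C\ell$. Hence $|h|\le C\ell\Lambda^{-\ell}$.

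*Step 3: anti-concentration.* Condition on all the noise except the scalar $\langle v,\xi_0\rangle/s$. By Assumption 3, this scalar is conditionally Gaussian with variance at least $r^{1/\gamma}$. By Step 2, the values that produce $\mathcal E_0$ lie in an interval of length $C\ell\Lambda^{-\ell}$. Their probability is at most $C\ell(1+c)^{-\ell}r^{-1/(2\gamma)}$. This is below $r^4$ when $C_2$ is large. ∎

**Proof of Theorem 3.** With probability at least $1-C\delta$, the event $\mathcal M$ holds, every round $n\le\nu$ is good, and no event $\mathcal E_{n_0}$ occurs. We work on this event.

Lemma 7(a) gives $\Psi(x_\nu)<\Psi(\bar x)+c_0/2$, so $\nu=N$. Since $\Psi\ge0$, it also gives

$$
\sum_{n=0}^{N-1}\|z_n\|^2\le Cr^{-2}. \tag{18}
$$

We have $L(w_n)\le C\|y_n\|^2\le Cr^2\|z_n\|^2$. So (18) proves (c).

The function $S$ is Lipschitz near $\Gamma_0$, and $S(w_n)=S(x_n)+O(r)$. To prove (a), suppose that $S(x_{n_2})<\bar S-\epsilon/2$. Let $n_1-1$ be the last earlier time with $S(x_{n_1-1})>\bar S-\epsilon/4$. Such a time exists because $S(x_0)=S(\bar x)+O(r)$. Lemma 7(b) then gives $S(x_{n_2})\ge\bar S-\epsilon/4-C\delta^{1/4}$, a contradiction.

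To prove (b), suppose first that $S(\bar x)\le\lambda^*-\epsilon/2$. Lemma 7(b) with $n_1=0$ shows that there is no first time at which $S(x_n)$ exceeds $\lambda^*-\epsilon/4$. Hence $S(w_n)=\bar S+O(\delta^{1/4})$ throughout.

Otherwise $\bar S>\lambda^*-\epsilon/2$, and every round that violates the bound in (b) has $S(x_n)\ge\lambda^*+\epsilon/4$. Unless $n>N-\ell$, the failure of $\mathcal E_n$ provides an index $i\in[n-\tau,n+\ell)$ with $\|z_i\|>\kappa$. By (18), there are at most $Cr^{-2}\kappa^{-2}$ such indices. Each of them serves at most $\ell+\tau$ rounds. The number of violations is therefore at most $Cr^{-2}\ell^3$. ∎

### A.4 Two-Layer Linear Networks

**Proof of Proposition 4.** Let $f(U,V)=UV^\top-Y$, let $J$ be its Jacobian, and let $\Gamma=\{f=0\}$. For a $d_0\times d_0$ matrix $Z$, we have $J^\top Z=(ZV,Z^\top U)$. Hence $\mathcal H=JJ^\top=\mathcal A+\mathcal B$, where $\mathcal AZ=UU^\top Z$ and $\mathcal BZ=ZVV^\top$ are commuting positive operators. On $\Gamma$, the operator $\mathcal H$ is invertible. So $\Gamma$ is a manifold with tangent space $\ker J$, and the nonzero eigenvalues of $H=J^\top J$ are those of $\mathcal H$.

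On $\Gamma$ we also have

$$
UBU^\top=(UU^\top)^2-YY^\top,\qquad-VBV^\top=(VV^\top)^2-Y^\top Y. \tag{19}
$$

These identities give $\|U\|^2,\|V\|^2\le\|B\|+\|Y\|$. For small $c_0$, it follows that $\|\mathcal H\|\le1/\eta$ on $\Gamma_0$. From $YY^\top\preceq\|V\|^2UU^\top$ we get $\mathcal H\succeq\eta\,\sigma_{\min}(Y)^2I$. The Frobenius norms of $U$ and $V$ are at most $\sqrt{d_0/\eta}$, so the derivatives of $L$ and $\Psi$ are bounded independently of $W$. This proves Assumption 1.

The gradient $\nabla\Psi=(UB,-VB)$ satisfies $J\nabla\Psi=0$, so it is tangent to $\Gamma$. Put $\lambda_0=\lambda^*/3$. A vector $v$ as in Assumption 2 has the form $J^\top Z$, with $Z$ spanned by eigenvectors of $\mathcal H$ with eigenvalues at least $\lambda_0$. Using (19) and $2(\mathcal A^2+\mathcal B^2)\succeq\mathcal H^2$,

$$
\begin{aligned}
\nabla^3L[\nabla\Psi,v,v]&=2\big\langle Jv,\nabla^2f[\nabla\Psi,v]\big\rangle\\
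&=2\big\langle\mathcal HZ,\ (\mathcal A^2+\mathcal B^2)Z-YY^\top Z-ZY^\top Y\big\rangle\\
&\ge\langle Z,\mathcal H^3Z\rangle-4\|Y\|^2\|\mathcal HZ\|_F\|Z\|_F\\
&\ge\big(\lambda_0-4\|Y\|^2/\lambda_0\big)\|\mathcal HZ\|_F^2\\
&\ge\big(\lambda_0^2-4\|Y\|^2\big)\|v\|^2 .
\end{aligned}
$$

The last step uses $\lambda_0>2\|Y\|$ and $\|v\|^2=\langle Z,\mathcal HZ\rangle\le\|\mathcal HZ\|_F^2/\lambda_0$. The final constant is positive, which proves Assumption 2. ∎
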